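\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\miss}{\operatorname{miss}}

\begin{document}

\begin{center}
{\Large The Price of Hidden Queries in\\[1mm] Weakly Supervised Predictive Inference}

\vspace{.3cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A prediction set is weakly valid if it usually contains a label agreeing with the part of the truth that a user checks. That part, the query, is hidden at prediction time, and its distribution must be learned from weak labels. We determine what this costs in set size. Suppose that there are $M$ labels with a known distribution, that queries are independent of the examples, and that an oracle knowing the query distribution reaches weak coverage $\eta$ with sets of average size $k$. We find the minimax factor by which $k$ must grow to reach coverage $\eta-\eps$ from $n$ weak labels, up to universal constants, for all $n$ and $1/\eps$ polynomial in $\log M$. At both ends we find the exact constant. When $n\ll\log M/\log(1/\eps)$, the factor is $1/(e\eps)$, and sampling from the label distribution is optimal. When $n\gg(\log M)/\eps$, it falls to $\log(\eta/\eps)$, even if $k$ is exponentially large, and no polynomial number of weak labels reduces it further. This last bound is information-theoretic and comes from two-server private information retrieval. Conformal calibration makes both optimal procedures valid without distributional assumptions.
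\end{abstract}

\section{Introduction}

A person who checks a structured prediction rarely inspects all of it. A shopper reads the first few items of a ranking, and an annotator verifies a handful of pairs in a matching. Cauchois, Gupta, Ali, and Duchi~\cite{CGAD} model this with a random \emph{query} $\varphi$, a function on the label space $\Y$. The data are triples $(X_i,\varphi_i,\varphi_i(Y_i))$, and the goal is a set mapping $\widehat C_n$ with \emph{weak coverage}
\begin{equation}\label{eqn:weak}
\P\big[\varphi_{n+1}(y)=\varphi_{n+1}(Y_{n+1})\text{ for some }y\in\widehat C_n(X_{n+1})\big]\ge1-\alpha .
\end{equation}
They show how to calibrate any score so that~\eqref{eqn:weak} holds for every distribution.

This settles validity, but the reason to adopt weak coverage is to obtain small sets. The obstacle, which Cauchois et al.\ single out, is that $\varphi_{n+1}$ is hidden when we predict. If we knew it, we would list one label for each likely answer. As we do not, we need labels that give \emph{different} likely answers to most queries. Which labels do so depends on the distribution of the query, so even a perfect model of $Y$ given $X$ does not tell us what to output.

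Two questions follow: (i) how close to the smallest weakly valid sets can any procedure come, and (ii) how many weak labels does that take? The direct approach maximizes empirical coverage over sets of $k$ labels, and its standard analysis needs about $k\log|\Y|$ examples. In structured prediction $\log|\Y|$ is the length of a label, but $k$ can be exponential in that length.

We answer both questions in the setting that isolates the hidden query: the law of $(X,Y)$ is known, and queries are independent draws from an unknown distribution. We compare with an oracle that knows this distribution and covers with probability $\eta=1-\alpha+\eps$. For fixed $\eps$, the minimax ratio of sizes has two plateaus. It equals $1/(e\eps)$ while $n\ll\log|\Y|$. It equals $\log(\eta/\eps)$ once $n\gg\log|\Y|$, and stays there for every $n$ polynomial in $\log|\Y|$. For $\alpha=.05$ and $\eps=.01$, the two values are $36.8$ and $4.6$.

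The constant $\log(\eta/\eps)$ is familiar as a computational limit in covering problems. Here it is a statistical limit, and it binds procedures with unlimited computation. A set of short labels can jointly encode superpolynomially many facts about the queries, in such a way that each query reads one fact and reveals nothing about the others.

Section~\ref{sec:minimax} states the main theorem. Section~\ref{sec:upper} constructs the optimal procedures and conformalizes them, and Section~\ref{sec:lower} gives the lower bounds.

\subsection{Related Work}

With full supervision, level sets of the conditional probability are the smallest valid sets~\cite{SLW}, and conformal methods calibrate them~\cite{VGS}. For weak coverage, Cauchois et al.~\cite{CGAD} give a greedy construction that takes a model of the weak label's conditional law as input. It is optimal for tree-structured and label-independent laws, and satisfies Wolsey's logarithmic bound~\cite{Wolsey} in general. For large label spaces they list the best-scoring configurations of a strongly supervised model. Closely related guarantees appear in expanded admission~\cite{Fisch} and for sampled language model outputs~\cite{Quach}. Later work changes the loss~\cite{CD}, treats candidate sets~\cite{Javanmardi}, calibrates under partial verification~\cite{Yu}, or studies PAC learning with several correct answers~\cite{Hanneke}. We know of no earlier minimax result for the size of weakly valid sets.

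Our upper bounds build on standard tools. Proposition~\ref{prop:sample} is the usual bound on missing mass~\cite{BK}, and its score is the exponential race behind Gumbel sampling~\cite{Kool} and Poisson representations~\cite{LE}. Karimi et al.~\cite{Karimi} apply stochastic gradient methods to concave relaxations of coverage, and we use exponentiated gradient updates~\cite{KW} in that spirit. General guarantees for online submodular maximization~\cite{SG,HLS} need a number of examples that grows with $k$. We remove this dependence by mixing in samples from the label model.

Feige~\cite{Feige} proves the computational hardness of beating greedy coverage, and our colorings resemble his partition systems. Bri\"et, Dvir, and Gopi~\cite{BDG} show that locally decodable codes correspond to failures of uniform convergence for smooth functions. We need a failure of every procedure, with an exact constant, and obtain it from the retrieval scheme of Dvir and Gopi~\cite{DG}.

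\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, $M=|\Y|\ge2$, and $\ell=\log M$, with natural logarithms. A query partitions $\Y$ into \emph{cells} on which it is constant, and $w\in\varphi$ means that $w$ is one of them. For $u,v:\X\times\Y\to[0,\infty)$, we set $v(x,w)=\sum_{y\in w}v(x,y)$, $\|v\|=\E\, v(X,\Y)$, and $\langle u,v\rangle=\|uv\|$. Set mappings may be randomized.

\section{Size-optimality when the query is hidden}\label{sec:minimax}

Let $(X,Y)\sim P$, with conditional probabilities $p(y\mid x)$, and let $\varphi\sim\pi$ be independent of $(X,Y)$. For a set mapping $C$, define
\[
\cov_\varphi(C)=P\big(\varphi(Y)\in\varphi(C(X))\big),\qquad \cov_\pi(C)=\E_{\varphi\sim\pi}\cov_\varphi(C).
\]
Throughout, $0<\eps\le\alpha\le1/4$, $\eta=1-\alpha+\eps$, and $n\ge1$. Let $\Pi(P,k)$ be the set of query distributions $\pi$ for which some $C$ has $\E|C(X)|\le k$ and $\cov_\pi(C)\ge\eta$.

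\begin{definition}
An \emph{inflation} $b$ is \emph{achievable} if, for every $P$ and every $k\in[1,M]$, there is a procedure $\widehat C_n$ based on $n$ i.i.d.\ weakly labeled examples that satisfies~\eqref{eqn:weak} and $\E|\widehat C_n(X_{n+1})|\le bk$ for all $\pi\in\Pi(P,k)$. The \emph{minimax inflation} $b^\star=b^\star(n,M,\alpha,\eps)$ is the infimum of the achievable values.
\end{definition}

The procedure may depend on $P$, which idealizes a model trained on strong labels. Some such knowledge is necessary: even with full labels, locating an unknown set of $k$ equally likely labels takes order $k$ examples. The procedure may also depend on $k$, a convenience that Section~\ref{sec:conformal} removes. Knowing $P$ does not make the problem easy, as the natural use of it fails badly.

\begin{example}\label{ex:level}
Let $Y$ consist of $100d$ independent $\mathrm{Bernoulli}(1/3)$ bits, with $d$ a large multiple of $4$, and let $\varphi$ reveal $d$ uniformly chosen bits. Strings with at most $d/4$ ones together cover with probability $\P(\mathrm{Bin}(d,1/3)\le d/4)=o(1)$. A weakly valid level set of $p$ must therefore, with probability at least $1/2$, contain a string with more than $d/4$ ones. It then contains all $\binom{100d}{d/4}>4^d$ strings with exactly $d/4$ ones. Each query has only $2^d$ cells, so Proposition~\ref{prop:sample} below gives a weakly valid set of average size at most $2^d/(e\alpha)$. Listing the most likely labels thus loses an exponential factor.
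\end{example}

Our main result holds in the range
\begin{equation}\label{eqn:range}
\max\{n,1/\eps\}\le\ell^{\,c_0\log\ell/\log\log\ell},
\end{equation}
which for large $M$ includes every fixed polynomial in the label length $\ell$.

\begin{theorem}\label{thm:main}
There are universal positive constants $c_0$ and $M_0$ such that, whenever $M\ge M_0$ and~\eqref{eqn:range} holds,
\[
b^\star\asymp\log\frac1\eps+\min\Big\{\frac1\eps,\ \frac{t}{\log(e+t)}\Big\},\qquad t=\frac{\log M}{\eps n},
\]
with universal implied constants. Moreover, along any sequence with $M\to\infty$ satisfying~\eqref{eqn:range},
\[
b^\star=(1+o(1))\cdot
\begin{cases}
1/(e\eps)&\text{if }\ n\log(1/\eps)/\log M\to0,\\[1mm]
\log(\eta/\eps)&\text{if }\ n\eps/\log M\to\infty.
\end{cases}
\]
\end{theorem}

The upper bounds follow from Proposition~\ref{prop:sample} and Theorem~\ref{thm:tilt}, and do not need~\eqref{eqn:range}. The lower bounds are Theorems~\ref{thm:few} and~\ref{thm:many}. The theorem also explains the slack $\eps$: as $\eps$ decreases, no constant inflation remains achievable.

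\section{Constructing small weakly valid sets}\label{sec:upper}

For an intensity $v:\X\times\Y\to[0,\infty)$, let $C_v(x)$ contain each $y$ independently with probability $1-e^{-v(x,y)}$. Then $\E|C_v(X)|\le\|v\|$, and the coverage
\[
F_\varphi(v):=\cov_\varphi(C_v)=\E\sum_{w\in\varphi}p(w\mid X)\big(1-e^{-v(X,w)}\big)
\]
is concave in $v$. We write $F_\pi=\E_{\varphi\sim\pi}F_\varphi$.

\subsection{Sampling from the label model}

The simplest intensity is $v=ap$ for a scalar $a>0$. The set $C_{ap}(x)$ consists of the distinct values among $\mathrm{Poisson}(a)$ draws from $p(\cdot\mid x)$.

\begin{proposition}\label{prop:sample}
For every query $\varphi$ and every set mapping $C$,
\[
F_\varphi(ap)\ge\cov_\varphi(C)-\frac{\E|C(X)|}{ea}.
\]
In particular, taking $a=k/(e\eps)$ shows that $b^\star\le1/(e\eps)$.
\end{proposition}
\begin{proof}
The set $C(x)$ meets at most $|C(x)|$ cells. From each of them, sampling loses expected mass $p(w\mid x)e^{-ap(w\mid x)}\le1/(ea)$.
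\end{proof}

The proof works separately for each $x$ and $\varphi$. The comparison therefore holds even when $C$ knows the query, and even when the query depends on $X$, provided it is independent of $Y$ given $X$.

\subsection{Tilting the sampler with weak labels}

To improve on sampling, we learn a second intensity $u$ and use $v=ap+u$. An observed query is more informative than its answer, because the model lets us evaluate all of its cells at once. The term $ap$ covers the heavy cells, so that the marginal value of any further label is at most $1/(ea)$. If $a$ and $\|u\|$ are both of order $k$, the gradient bound and the size of the domain cancel, and $k$ disappears from the sample complexity.

\begin{algorithm}[h]
\caption{Tilted sampling}\label{alg:tilt}
\begin{algorithmic}
\STATE {\bf Input:} law $P$; queries $\varphi_1,\dots,\varphi_n$; parameters $a,m,\rho>0$. Set $G_0=0$.
\FOR{$i=1,\dots,n$}
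\STATE Set $u_i=m\,e^{\rho G_{i-1}}/\|e^{\rho G_{i-1}}\|$ and $v_i=ap+u_i$.
\STATE For each $w\in\varphi_i$ and $y\in w$, set $g_i(x,y)=ea\,p(w\mid x)\,e^{-v_i(x,w)}$.
\STATE Set $G_i=G_{i-1}+g_i$.
\ENDFOR
\STATE {\bf Return:} $C_{\bar v}$, where $\bar v=\frac1n\sum_{i=1}^nv_i$.
\end{algorithmic}
\end{algorithm}

The output has average size at most $a+m$. The normalization in $u_i$ averages over $X$, so the algorithm also learns how to divide its budget among feature values. We prove the next theorem in Appendix~\ref{app:tilt}.

\begin{theorem}\label{thm:tilt}
Let $\E|C(X)|\le k$ with $k\in[1,M]$, let $m=\beta k$, and let $0<\kappa\le\beta e^{-\rho}$. For every sequence of queries, Algorithm~\ref{alg:tilt} satisfies
\begin{equation}\label{eqn:regret}
\frac1n\sum_{i=1}^nF_{\varphi_i}(v_i)\ge\frac{1-\psi}{n}\sum_{i=1}^n\cov_{\varphi_i}(C)-\frac{\kappa k\ell}{ea\rho n}
\end{equation}
with $\psi=e^{-\kappa}$. If $\beta\ge4$, $\kappa=2$, and $\rho=\frac12\log\beta$, then~\eqref{eqn:regret} also holds with $\psi=e^{-\beta/6}$.
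\end{theorem}

We can now prove the remaining upper bounds in Theorem~\ref{thm:main}. Let $\pi\in\Pi(P,k)$. Since $v_i$ is independent of $\varphi_i$ and $F_\pi$ is concave, the weak coverage of the output is
\[
\E F_\pi(\bar v)\ge\eta-\eta\psi-\frac{\kappa k\ell}{ea\rho n}.
\]
First take $a=m=\beta k$, $\kappa=2$, and $\rho=\frac12\log\beta$. The shortfall from $\eta$ is at most $e^{-\beta/6}+4\eps t/(e\beta\log\beta)$. This is at most $\eps$ once $\beta\ge6\log(2/\eps)$ and $\beta\log\beta\ge3t$. Hence $b^\star\lesssim\log(1/\eps)+t/\log(e+t)$, which together with Proposition~\ref{prop:sample} gives the order in Theorem~\ref{thm:main}. For the exact constant, fix $\delta\in(0,1)$ and take
\begin{equation}\label{eqn:tuning}
\kappa=\log\frac{\eta}{(1-\delta)\eps},\qquad\rho=\delta,\qquad a=\delta\kappa k,\qquad m=e^\delta\kappa k .
\end{equation}
The shortfall is at most $(1-\delta)\eps+\eps t/(e\delta^2)$, which is at most $\eps$ when $t\le\delta^3$. Then $b^\star\le(\delta+e^\delta)\kappa$. As $\eta/\eps\ge4$, this gives $b^\star\le(1+o(1))\log(\eta/\eps)$ when $t\to0$.

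\subsection{Distribution-free validity and unknown oracle size}\label{sec:conformal}

Give each example fresh standard exponential variables $(E_y)_{y\in\Y}$, and define
\begin{equation}\label{eqn:score}
s_v(x,y)=E_y/v(x,y).
\end{equation}
The sublevel set of $s_v$ at $r$ has the law of $C_{rv}(x)$. The calibration rule of Cauchois et al.\ computes the smallest score in each observed cell, and thresholds at the $\lceil(n+1)(1-\alpha)\rceil$th smallest of these values (at $+\infty$ if this rank exceeds $n$). It guarantees~\eqref{eqn:weak} for i.i.d.\ data from any law, provided that $v$ is independent of the calibration sample~\cite[Theorem~2]{CGAD}. This yields the following corollary, which we prove in Appendix~\ref{app:adapt}.

\begin{corollary}\label{cor:adapt}
For each $\delta_0\in(0,1)$ there are $n_0=n_0(\eps,\delta_0)$ and two procedures, which use $P$ but not $k$, that satisfy~\eqref{eqn:weak} under every joint law of $(X,Y,\varphi)$. If $(X,Y)\sim P$ and independently $\varphi\sim\pi\in\Pi(P,k)$, with $k\in[1,M]$, then with probability at least $1-\delta_0$ the average set size given the sample is at most
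\begin{enumerate}
\item $(1+\delta_0)k/(e\eps)$ for the first procedure, provided $n\ge n_0$;
\item $(1+\delta_0)k\log(\eta/\eps)$ for the second, provided $n\ge n_0\log M$.
\end{enumerate}
\end{corollary}

The first procedure uses $v=p$ and needs only a sampler. If we draw labels from $p(\cdot\mid X_i)$ at the times of a unit-rate Poisson process, the $i$th calibration score is the first time a draw agrees with the weak label. No optimization over $\Y$ is involved. The procedure therefore applies to rankings with pairwise feedback, a case that~\cite{CGAD} set aside for computational reasons.

\section{Lower bounds for large output spaces}\label{sec:lower}

\subsection{A general scheme via unseen queries}

Our hard instances have no features. In each, $\pi$ is supported on independent random queries, so the observed ones say nothing about the rest, and yet one small set serves them all.

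Call a query \emph{$\zeta$-regular} if it has designated \emph{main} cells of total mass exactly $\eta$, and every other cell has mass at most $\zeta$. Let $\miss_\varphi(C)$ be the total mass of the main cells that $C$ does not meet. Then
\begin{equation}\label{eqn:miss}
\cov_\varphi(C)\le\eta-\miss_\varphi(C)+\zeta|C| .
\end{equation}

\begin{lemma}\label{lem:unseen}
Let $\varphi^{1},\dots,\varphi^{N}$, $N\ge2$, be independent random $\zeta$-regular queries. Let $\tau\in(0,1]$ and, if $\tau<1$, let $\varphi^0$ be a further, fixed, $\zeta$-regular query. Suppose that $k\in[1,M]$ and that
\begin{enumerate}
\item[(a)] for every realization, some set of at most $k$ labels meets every main cell of every query;
\item[(b)] there is a convex nonincreasing $\Psi\ge0$ such that $\E\,\miss_{\varphi^i}(C)\ge\Psi(|C|)$ for every fixed $C\subset\Y$ and $i\in[N]$.
\end{enumerate}
Then, with $q=(1-\tau/N)^n$, every achievable inflation $b$ satisfies
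\[
\tau q\,\Psi(bk/q)\le\eps+\zeta bk .
\]
\end{lemma}
\begin{proof}
Let $\pi$ put mass $1-\tau$ on $\varphi^0$ and mass $\tau/N$ on each other query. By (a), always $\pi\in\Pi(P,k)$, so the guarantees of a procedure $\widehat C_n$ achieving $b$ also hold on average over $\pi$. Generate the sample and test queries from i.i.d.\ indices $I_1,\dots,I_{n+1}$. The event $\mathcal E=\{I_{n+1}\notin\{0,I_1,\dots,I_n\}\}$ has probability $\tau q$. Given indices in $\mathcal E$, the test query is independent of $\widehat C_n$. By~\eqref{eqn:miss}, (b), and Jensen's inequality,
\[
\eps+\zeta bk\ge\E\big[1_{\mathcal E}\Psi(|\widehat C_n|)\big]\ge\tau q\,\Psi\big(\E[\,|\widehat C_n|\mid\mathcal E]\big).
\]
Finally, $\E[1_{\mathcal E}|\widehat C_n|]\le\E[1\{I_{n+1}\ne0\}|\widehat C_n|]\le\tau bk$.
\end{proof}

\subsection{Few weak labels}

The easiest way to satisfy (a) is to give each query its own coordinate of the label. This allows $N$ to be nearly $\log M$, and gives the following result, proved in Appendix~\ref{app:few}.

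\begin{theorem}\label{thm:few}
Under~\eqref{eqn:range} and for large $M$, we have $b^\star\gtrsim\min\{1/\eps,\ t/\log(e+t)\}$. If in addition $n\log(1/\eps)/\log M\to0$, then $b^\star\ge(1-o(1))/(e\eps)$.
\end{theorem}

\subsection{Polynomially many weak labels}

Once $n\gg\log M$, a label has too few coordinates for this argument. The information about the queries must be spread across the oracle's set, with each label holding only a small share.

\begin{theorem}\label{thm:many}
If $c_0$ is small enough, then $b^\star\ge(1-o(1))\log(\eta/\eps)$ as $M\to\infty$, uniformly over the range~\eqref{eqn:range}.
\end{theorem}

We use one external result, due to Grolmusz~\cite{Grolmusz}, in the form employed in~\cite{DG}. There is $c_1>0$ such that, for all large $h$, there are vectors $\mu_1,\nu_1,\dots,\mu_N,\nu_N\in\Z_6^h$ with
\begin{equation}\label{eqn:mv}
N\ge\exp\Big(\frac{c_1(\log h)^2}{\log\log h}\Big),\qquad\mu_i\cdot\nu_i=0,\qquad\mu_{i'}\cdot\nu_i\in\{1,3,4\}\quad(i'\ne i).
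\end{equation}
We reduce these vectors modulo $2$ when they act on $\F_2^h$, and modulo $3$ when they act on a finite field $\F$ of characteristic $3$. The next lemma is the retrieval scheme of Dvir and Gopi~\cite{DG}, in a simplified form along the lines of~\cite{LVW}. It says that two short symbols of an encoded database determine any chosen entry.

\begin{lemma}\label{lem:pir}
There are maps $A_\sigma:\F_2^h\to\F^{h+1}$, for $\sigma\in\F^N$, and $R_i:\F_2^h\times\F^{h+1}\to\F$, for $i\in[N]$, such that
\begin{equation}\label{eqn:pir}
R_i\big(z,A_\sigma(z)\big)+R_i\big(z+\nu_i,A_\sigma(z+\nu_i)\big)=\sigma_i
\end{equation}
for all $\sigma$, $i$, and $z$. If $\xi$ is uniform on $\F^{h+1}$, then $R_i(z,\xi)$ is uniform on $\F$.
\end{lemma}
\begin{proof}
Writing $\xi=(\xi_0,\xi')\in\F\times\F^h$, set
\[
A_\sigma(z)=\sum_{i'=1}^N(-1)^{z\cdot\mu_{i'}}\sigma_{i'}\,(1,\mu_{i'}),\qquad
R_i(z,\xi)=(-1)^{z\cdot\mu_i}(\nu_i\cdot\xi'-\xi_0).
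\]
Uniformity is clear, and
\[
R_i(z,A_\sigma(z))=\sum_{i'=1}^N(-1)^{z\cdot(\mu_i+\mu_{i'})}(\mu_{i'}\cdot\nu_i-1)\,\sigma_{i'} .
\]
Terms with $\mu_{i'}\cdot\nu_i\in\{1,4\}$ vanish in characteristic $3$. Terms with $\mu_{i'}\cdot\nu_i=3$ change sign when we replace $z$ by $z+\nu_i$, so they cancel in~\eqref{eqn:pir}. The term $i'=i$ contributes $-2\sigma_i=\sigma_i$.
\end{proof}

The next step turns retrieval into coverage. We arrange for groups of $d$ labels in the oracle's set to compute a common key, which they use to fall into $d$ different cells. Labels chosen without knowledge of the database cannot coordinate in this way.

\begin{lemma}\label{lem:gadget}
Let $d\ge2$ and $k=d\,2^{hd}$. There are a set $\Y_0$ of size $k|\F|^{(h+1)d}$ and independent random partitions $\varphi^1,\dots,\varphi^N$ of $\Y_0$, each into $k$ cells of equal size, such that
\begin{enumerate}
\item[(a)] for every realization, some set of $k$ labels meets every cell of every partition;
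\item[(b)] for every fixed $C\subset\Y_0$ and every $i$, the expected fraction of cells of $\varphi^i$ that $C$ misses is at least $(1-1/d)^{d|C|/k}-d^2/|\F|$.
\end{enumerate}
\end{lemma}
\begin{proof}
A label is a tuple $y=(j,(z_r,\xi_r)_{r\in\Z_d})$, with \emph{type} $j\in\Z_d$, $z_r\in\F_2^h$, and $\xi_r\in\F^{h+1}$. Draw databases $\sigma^r\in\F^N$, for $r\in\Z_d$, and functions $H_i:\F\to\Z_d$, for $i\in[N]$, all uniformly and independently. Let $\mathrm{block}_i(y)$ be the tuple $(z_r)_r$ with $z_j$ replaced by $z_j+\nu_i$, and define
\begin{align*}
\mathrm{key}_i(y)&=\sigma^j_i-R_i(z_j,\xi_j)+\sum_{r\ne j}R_i(z_r,\xi_r),\\
\varphi^i(y)&=\big(\mathrm{block}_i(y),\ j+H_i(\mathrm{key}_i(y))\big).
\end{align*}
We call the second component the \emph{color}. The partition $\varphi^i$ depends only on $H_i$ and $(\sigma_i^r)_r$, so the partitions are independent. For any realization and a uniform label, the type, block, and key are independent and uniform. The block and color are therefore independent and uniform, so the $k$ cells have equal size.

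For (a), take the $k$ labels satisfying $\xi_r=A_{\sigma^r}(z_r)$ for every $r$. Fix $i$ and a block $(\bar z_r)_r$. The block contains exactly one such label of each type $j$, namely the one with $z_j=\bar z_j+\nu_i$ and $z_r=\bar z_r$ for $r\neq j$. By~\eqref{eqn:pir}, its key is
\[
\sum_{r\in\Z_d}R_i\big(\bar z_r,A_{\sigma^r}(\bar z_r)\big),
\]
which does not depend on $j$. These $d$ labels thus receive all $d$ colors.

For (b), note that $\mathrm{block}_i$ is not random. Fix a color and a block containing $s$ labels of $C$. Two labels of different types have equal keys with probability $1/|\F|$, so with probability at least $1-s^2/(2|\F|)$ no such pair does. Condition on databases for which this holds. Labels with equal keys then have equal colors, while distinct keys receive independent uniform colors. The cell is therefore missed with probability at least
\[
\Big(1-\frac{s^2}{2|\F|}\Big)\Big(1-\frac1d\Big)^s\ge\Big(1-\frac1d\Big)^s-\frac{d^2}{|\F|},
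\]
where we used $s^2e^{-s/d}\le2d^2$. Averaging over the $k/d$ blocks and applying Jensen's inequality proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Take $h=\lfloor\sqrt\ell\rfloor$, $d=\lceil\log\ell\rceil$, and $|\F|=3^{\lceil(\log\ell)^2\rceil}$. Then $\log|\Y_0|=O(\sqrt\ell\log^3\ell)$, so $k\le|\Y_0|\le\sqrt M$ for large $M$. Embed $\Y_0$ in $\Y$. Spread mass $\eta$ uniformly on $\Y_0$ and mass $1-\eta$ uniformly on the other labels, and extend each $\varphi^i$ by singletons. The queries are $\zeta$-regular with $\zeta=2/M$, and Lemma~\ref{lem:unseen} applies with $\tau=1$ and
\[
\Psi(s)=\eta\big((1-1/d)^{ds/k}-d^2/|\F|\big)_+ .
\]
With $c_0=c_1/10$, the bounds~\eqref{eqn:range} and~\eqref{eqn:mv} give $n/N\to0$, so $q\to1$. They also give $d^2/|\F|=o(\eps)$. By Proposition~\ref{prop:sample} it suffices to consider achievable $b\le1/\eps$, for which $\zeta bk=o(\eps)$. The lemma now yields
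\[
\eta\,(1-1/d)^{db/q}\le(1+o(1))\,\eps .
\]
Since $d\to\infty$ and $\eta/\eps\ge4$, it follows that $b\ge(1-o(1))\log(\eta/\eps)$.
\end{proof}

As $\log(\eta/\eps)\ge\frac34\log(1/\eps)$, Theorems~\ref{thm:few} and~\ref{thm:many} complete the proof of Theorem~\ref{thm:main}.

\section{Discussion}

The results change how one should use a label model under weak coverage. Listing its most likely outputs can be exponentially wasteful, while sampling from it is minimax optimal when weak labels are scarce. A number of weak labels proportional to the length of a label reduces the inflation from $1/(e\eps)$ to $\log(\eta/\eps)$. In the worst case, polynomially many more bring no further gain.

Three limitations remain. First, the size guarantees assume a correct model, although the validity in Corollary~\ref{cor:adapt} does not. If the feature law is right and $p$ has average total variation error $\Delta$, the coverage of every mapping moves by at most $\Delta$, so our comparisons lose at most $2\Delta$ in coverage. Second, Algorithm~\ref{alg:tilt} sums over $\Y$ and integrates over $X$, and the queries of Lemma~\ref{lem:gadget} are algebraic. Particular families of queries may allow both faster algorithms and smaller sets. Third, we do not locate the end of the second plateau. Uniform convergence over the $2^M$ subsets of $\Y$ gives $b^\star\le1$ once $n\gtrsim M/\eps^2$, while better parameters in Lemma~\ref{lem:pir} would extend the range~\eqref{eqn:range}. Closing that gap therefore bears on the communication cost of private information retrieval.

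\begin{thebibliography}{99}\small
\bibitem{BK} D.~Berend and A.~Kontorovich. The missing mass problem. \emph{Statistics \& Probability Letters}, 82(6), 2012.
\bibitem{BDG} J.~Bri\"et, Z.~Dvir, and S.~Gopi. Outlaw distributions and locally decodable codes. \emph{Theory of Computing}, 15, 2019.
\bibitem{CD} M.~Cauchois and J.~Duchi. Query-adaptive predictive inference with partial labels. arXiv:2206.07236, 2022.
\bibitem{CGAD} M.~Cauchois, S.~Gupta, A.~Ali, and J.~Duchi. Predictive inference with weak supervision. arXiv:2201.08315, 2022.
\bibitem{DG} Z.~Dvir and S.~Gopi. 2-server PIR with subpolynomial communication. \emph{Journal of the ACM}, 63(4), 2016.
\bibitem{Feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45(4), 1998.
\bibitem{Fisch} A.~Fisch, T.~Schuster, T.~Jaakkola, and R.~Barzilay. Efficient conformal prediction via cascaded inference with expanded admission. In \emph{ICLR}, 2021.
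\bibitem{Grolmusz} V.~Grolmusz. Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. \emph{Combinatorica}, 20(1), 2000.
\bibitem{Hanneke} S.~Hanneke, F.~Mansouri, A.~F. Pour, A.~Shaeiri, and K.~Wang. PAC learning with multiple correct answers. arXiv:2611.05133, 2026.
\bibitem{HLS} N.~Harvey, C.~Liaw, and T.~Soma. Improved algorithms for online submodular maximization via first-order regret bounds. In \emph{NeurIPS}, 2020.
\bibitem{Javanmardi} A.~Javanmardi, Y.~Sale, P.~Hofman, and E.~H\"ullermeier. Conformal prediction with partially labeled data. arXiv:2306.01191, 2023.
\bibitem{Karimi} M.~Karimi, M.~Lucic, H.~Hassani, and A.~Krause. Stochastic submodular maximization: the case of coverage functions. In \emph{NeurIPS}, 2017.
\bibitem{KW} J.~Kivinen and M.~Warmuth. Exponentiated gradient versus gradient descent for linear predictors. \emph{Information and Computation}, 132(1), 1997.
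\bibitem{Kool} W.~Kool, H.~van Hoof, and M.~Welling. Stochastic beams and where to find them: the Gumbel-top-$k$ trick for sampling sequences without replacement. In \emph{ICML}, 2019.
\bibitem{LE} C.~T. Li and A.~El Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Transactions on Information Theory}, 64(11), 2018.
\bibitem{LVW} T.~Liu, V.~Vaikuntanathan, and H.~Wee. Conditional disclosure of secrets via non-linear reconstruction. In \emph{CRYPTO}, 2017.
\bibitem{Quach} V.~Quach, A.~Fisch, T.~Schuster, A.~Yala, J.~H. Sohn, T.~Jaakkola, and R.~Barzilay. Conformal language modeling. In \emph{ICLR}, 2024.
\bibitem{SLW} M.~Sadinle, J.~Lei, and L.~Wasserman. Least ambiguous set-valued classifiers with bounded error levels. \emph{Journal of the American Statistical Association}, 114(525), 2019.
\bibitem{SG} M.~Streeter and D.~Golovin. An online algorithm for maximizing submodular functions. In \emph{NeurIPS}, 2008.
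\bibitem{VGS} V.~Vovk, A.~Gammerman, and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem{Wolsey} L.~A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. \emph{Combinatorica}, 2, 1982.
\bibitem{Yu} Z.~Yu, Y.~Gu, V.~Partovi Nia, and M.~Asgharian. Conformal prediction under partial verification. arXiv:2610.10829, 2026.
\end{thebibliography}

\appendix
\section{Proofs of mathematical results}

\subsection{Proof of Theorem~\ref{thm:tilt}}\label{app:tilt}

Replacing $C(x)$ by $\Y$ with a suitable probability only increases coverage, so we may assume $\E|C(X)|=k$. Let $\chi(x,y)=\P(y\in C(x))$, so that $\chi\le1$ and $\|\chi\|=k$. Let $Z_i=\|e^{\rho G_i}\|$, so that $Z_0=M$. By Jensen's inequality and $k\ge1$,
\[
Z_n\ge\langle\chi,e^{\rho G_n}\rangle\ge\exp\big(\rho\langle\chi,G_n\rangle/k\big).
\]
Since $e^z-1\le ze^z$, we also have
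\[
\frac{Z_i}{Z_{i-1}}=1+\frac{\langle u_i,e^{\rho g_i}-1\rangle}{m}\le\exp\Big(\frac\rho m\langle u_i,g_ie^{\rho g_i}\rangle\Big).
\]
Combining the two displays gives
\begin{equation}\label{eqn:mw}
\sum_{i=1}^n\Big(\langle\chi,g_i\rangle-\frac1\beta\langle u_i,g_ie^{\rho g_i}\rangle\Big)\le\frac{k\ell}{\rho}.
\end{equation}

For a step $i$, a feature $x$, and a cell $w\in\varphi_i$, abbreviate
\[
p=p(w\mid x),\qquad\omega=pe^{-ap},\qquad u=u_i(x,w),\qquad\theta=\P(C(x)\cap w\ne\emptyset).
\]
Then $\theta\le\chi(x,w)$, and on $w$ we have $g_i=ea\,\omega e^{-u}\le e^{-u}$. Define
\[
\Gamma(u)=\frac\kappa\beta\,ue^{-u}\exp(\rho e^{-u}).
\]
The condition $\kappa\le\beta e^{-\rho}$ gives $\Gamma(u)\le ue^{-u}\le1-e^{-u}$. Multiplying~\eqref{eqn:mw} by $\kappa/(ea)$, we obtain
\begin{equation}\label{eqn:cells}
\sum_{i=1}^n\E\sum_{w\in\varphi_i}\omega\big(\kappa\theta e^{-u}-\Gamma(u)\big)\le\frac{\kappa k\ell}{ea\rho},
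\end{equation}
where the expectation is over $X$. Let $\psi_0=\sup_{u\ge0}\{(1-\kappa)e^{-u}+\Gamma(u)\}$, which is nonnegative. As $\omega\le p$ and $\theta\le1$, the contribution of the cell to $\cov_{\varphi_i}(C)-F_{\varphi_i}(v_i)$ is
\begin{align*}
p(\theta-1)+\omega e^{-u}
&\le\omega\big(\theta e^{-u}-(1-\theta)(1-e^{-u})\big)\\
&\le\omega\big(\theta e^{-u}-(1-\theta)\Gamma(u)\big)
\le\omega\big(\kappa\theta e^{-u}-\Gamma(u)\big)+\psi_0\,p\theta .
\end{align*}
Summing and using~\eqref{eqn:cells} proves~\eqref{eqn:regret} with $\psi_0$ in place of $\psi$.

It remains to bound $\psi_0$. In general, $\psi_0\le\sup_u(1-\kappa+u)e^{-u}=e^{-\kappa}$. Now let $\beta\ge4$, $\kappa=2$, and $\rho=\frac12\log\beta$, so that
\[
(1-\kappa)e^{-u}+\Gamma(u)=e^{-u}\Big(\frac{2u}{\beta}\exp(\rho e^{-u})-1\Big).
\]
If $u\le\sqrt\beta/2$, this is nonpositive, because $\exp(\rho e^{-u})\le\sqrt\beta$. Otherwise $\rho e^{-u}\le\sqrt\beta e^{-\sqrt\beta/2}<1$, and the expression is at most
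\[
e^{-u}(6u/\beta-1)\le(6/\beta)e^{-1-\beta/6}\le e^{-\beta/6}. \tag*{\qedsymbol}
\]

\subsection{Proof of Corollary~\ref{cor:adapt}}\label{app:adapt}

Both procedures calibrate a score~\eqref{eqn:score} on data not used to construct $v$, so both are valid under every law. For the size bounds, suppose that $F_\pi(rv)\ge1-\alpha+\gamma$ and that there are $n'>1/\gamma$ calibration examples. Each calibration score is at most $r$ with probability $F_\pi(rv)$. The threshold is at most $r$ whenever at least $n'(1-\alpha)+1$ of the scores are. By Hoeffding's inequality, the average size given the sample is then at most $r\|v\|$, except with probability
\begin{equation}\label{eqn:hoeffding}
\exp\big(-2n'(\gamma-1/n')^2\big).
\end{equation}
For the first procedure, take $v=p$ and $r=(1+\delta_0)k/(e\eps)$. Proposition~\ref{prop:sample} allows $\gamma=\eps\delta_0/(1+\delta_0)$, which proves the claim.

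For the second, choose $\delta$, depending only on $\delta_0$, so that the value $\kappa$ in~\eqref{eqn:tuning} satisfies
\[
(1+\delta)(\delta+e^\delta)\kappa\le(1+\delta_0)\log(\eta/\eps),
\]
and put $\gamma=\delta\eps/4$. For each $k'$ in the grid $\{\min((1+\delta)^j,M):j\ge0\}$, run Algorithm~\ref{alg:tilt} on the first $n_1=\lfloor n/2\rfloor$ examples, with the parameters~\eqref{eqn:tuning} for $k'$. Record the observable quantity $\widehat F(k')=n_1^{-1}\sum_iF_{\varphi_i}(v_i)$. Select the smallest $k'$ with $\widehat F(k')\ge1-\alpha+2\gamma$, or any $k'$ if there is none, and calibrate its intensity $\bar v$ on the remaining examples.

The terms $F_{\varphi_i}(v_i)-F_\pi(v_i)$ are bounded martingale differences, and the grid has $O(\ell/\delta)$ points. Take $n_0$ large. By the Azuma--Hoeffding inequality, a union bound, and concavity, with probability at least $1-\delta_0/2$ every run has $F_\pi(\bar v)\ge\widehat F(k')-\gamma$, and the oracle mapping $C$ has $n_1^{-1}\sum_i\cov_{\varphi_i}(C)\ge\eta-\gamma$. On this event, Theorem~\ref{thm:tilt} shows that the first grid point $k'\ge k$ satisfies
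\[
\widehat F(k')\ge\eta-\gamma-(1-\delta)\eps-\frac{\ell}{e\delta^2n_1}\ge1-\alpha+2\gamma .
\]
The selected run therefore has $k'\le(1+\delta)k$, $\|\bar v\|=(\delta+e^\delta)\kappa k'$, and $F_\pi(\bar v)\ge1-\alpha+\gamma$. Applying~\eqref{eqn:hoeffding} with $r=1$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:few}}\label{app:few}

Fix positive integers $d,\lambda,J,L$ with $\max\{\eta L,d\lambda\}\le J\le L$ and $2\le L\le M^{1/4}$. Let $N=\lfloor\ell/(2\log L)\rfloor$. Then $N\ge\max\{2,\ell/(4\log L)\}$ and $M^{1/4}\le L^N\le M^{1/2}$. Embed $\Y_0=[L]^N$ in $\Y$, spread mass $\eta L/J$ uniformly on it, and spread the rest uniformly on the other labels. Every label has mass at most $\zeta=M^{-1/4}$.

Independently for each $i\in[N]$, choose uniformly random disjoint sets $T_{i,0},\dots,T_{i,d}\subset[L]$ with $|T_{i,0}|=J-d\lambda$ and $|T_{i,j}|=\lambda$ for $j\ge1$. The main cells of $\varphi^i$ are the nonempty sets $\{y\in\Y_0:y_i\in T_{i,j}\}$, and all other cells are singletons. The main cells have total mass $\eta$.

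For each $j$ with nonempty $T_{i,j}$, one label has $y_i\in T_{i,j}$ for all $i$. Condition (a) of Lemma~\ref{lem:unseen} thus holds with $k=d+1$. A set of $s$ labels takes at most $s$ values in coordinate $i$, and a random $\lambda$-subset of $[L]$ avoids them with probability at least $\prod_{r=0}^{\lambda-1}(1-s/(L-r))_+$. Condition (b) thus holds with
\[
\Psi(s)=\frac{d\eta\lambda}{J}\Big(1-\frac{s}{L-\lambda+1}\Big)_+^{\lambda}.
\]
By Proposition~\ref{prop:sample} we need only consider achievable $b\le1/\eps$. Taking $P$ to be a point mass and $k=1$ shows that every achievable $b$ is at least $3/4$. In both cases below $d$ is fixed and $L=O(1/\eps)$, so~\eqref{eqn:range} ensures that $L\le M^{1/4}$ for large $M$ and that $\zeta bk=o(\eps)$.

\paragraph{The order bound.}
Take $d=\lambda=1$ and $J=L=\lceil8b\rceil\le10b$, so that $k=2$. Let $\varphi^0$ have $\Y_0$ as its only main cell, with singletons elsewhere, and let $\tau=\min\{1,N/(2n)\}$. Then $q\ge1/2$ and $\Psi(bk/q)\ge\eta/(2L)$, so Lemma~\ref{lem:unseen} gives $\tau\eta/(4L)\le2\eps$. If $\tau=1$, this gives $L\ge1/(11\eps)$. Otherwise $\tau\ge\ell/(8n\log L)$, so $L\log L\ge t/88$, which implies $L\ge t/(88\log(e+t))$. As $b\ge L/10$, the first claim follows.

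\paragraph{The exact constant.}
Let $b\in[1/\eta,1/\eps]$ be achievable. Fix $d\ge2$, and take $\tau=1$, $\lambda=d$, $L=d\lceil bk\rceil$, and $J=\lceil\eta L\rceil\ge d^2$. Since $\log L=O(\log(1/\eps))$, the assumption on $n$ gives $n/N\to0$, so $q\to1$. Using $b\ge1$,
\[
\frac{d\eta\lambda}{J}\ge\frac{d}{bk+2}\ge\frac{d}{b(d+3)},\qquad L-\lambda+1\ge d(bk-1)\ge bd^2 .
\]
Lemma~\ref{lem:unseen} therefore yields
\[
(1+o(1))\,b\eps\ge q\,\frac{d}{d+3}\Big(1-\frac{d+1}{qd^2}\Big)_+^{d}.
\]
Letting first $M\to\infty$ and then $d\to\infty$ shows that $\max\{b^\star,1/\eta\}\ge(1-o(1))/(e\eps)$. Finally, $e\eps/\eta\le e/4<1$, so the maximum is eventually attained by $b^\star$. \qed

\end{document}
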